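# Temporal Network Creation Games: The Impact of Pricing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the temporal network creation game of Gawendowicz, Klodt, Morgensterns and Skretas, $n$ agents buy edges and choose their time labels in order to reach each other. For strict paths and positive labels, the uniform and both monotone label costs studied there have a Price of Anarchy (PoA) of $\Theta(n)$. We show that pricing time can remove this inefficiency. For every $n\ge4$ we give a price list with $O(\log^2 n)$ distinct prices under which Nash equilibria exist and the PoA, with all payments counted, is at most $n/(n-2)$. Arbitrarily small surcharges achieve the same bound with $2n+1$ prices. Conversely, if labels are unbounded, a non-increasing price list with equilibria and constant PoA needs $R=\Omega(\log n)$ prices and a ratio of $\Omega(n/R)$ between its highest and lowest price. We also show that the Price of Stability left open for the monotone label cost is $1+O(1/n)$.

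## 1 Introduction

A company that sets up a transport link decides where it leads and when it runs. An early departure never hurts the company, because its goods can wait for the next connection. It can hurt everybody else, because their goods may not have arrived yet. If every link runs at the first time step, no transfer is possible and every pair of locations needs its own link.

Gawendowicz et al. [2026] model this situation as a game with flexible labels. They show that the network just described is an equilibrium. It has $\binom n2$ edges, although $2n-4$ suffice. It remains an equilibrium under both of their monotone label costs, and forbidding equal labels on adjacent edges still leaves a PoA of $\Omega(\log n)$. Their only variant with a constant PoA for strict paths allows arbitrarily low labels, so that time has no beginning.

The operator of a network cannot abolish the start of the day, but it can post a price for each time step. We ask whether such prices can make *every* equilibrium efficient. There are two obstacles. Making the first step unaffordable only turns the second step into the first. Making it expensive but affordable invites equilibria in which everybody pays the high price. We show that a slow geometric decline avoids both.

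### 1.1 Our Contribution

A *tariff* is a non-increasing function $p$ from positive labels to prices, with minimum $1$. Its *levels* are its distinct values. Table 1 lists our results for strict paths. The tariffs in the first three rows depend on $n$.

| Label cost | Levels | Highest price | Result | Equilibria exist |
|---|---|---|---|---|
| Geometric (Thm. 6a) | $O(\log^2n)$ | $\mathrm{poly}(n)$ | $\mathrm{PoA}\le \frac n{n-2}$ | Yes |
| Geometric, only $O(\log^2 n)$ labels available (Thm. 6b) | $O(\log^2n)$ | $\mathrm{poly}(n)$ | $\mathrm{PoA}\le \frac {3n}{n-2}$ | Yes |
| Small surcharge (Thm. 7) | $2n+1$ | $1+\varepsilon$ | $\mathrm{PoA}\le \frac n{n-2}$ | Yes |
| Any tariff (Thm. 11a) | $R$ | $\le \frac n{6R}$ | $\mathrm{PoA}\ge \frac n{48R}$ | Yes |
| Any tariff (Thm. 11b) | $R$ with $3R2^R\le n$ | any | $\mathrm{PoA}\ge \frac n{24R2^R}$ | Yes |
| $f^\uparrow_{\mathbf s}$, $n\ge21$ (Thm. 12) | – | – | $\mathrm{PoS}\le \frac{2n-1}{2n-4}$ | Yes |

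*Table 1: Bounds for strict paths and $n\ge 4$. Labels are unbounded except in the second row.*

The main result is Theorem 6. It rests on a structural fact: no equilibrium can begin where prices fall slowly for $\Theta(\log n)$ steps (Lemma 5). The high prices are therefore never paid. This is specific to strict paths, as the same tariff has a linear PoA for non-strict paths.

The lower bounds show that for small surcharges, $\Theta(n)$ levels are necessary and sufficient for a constant PoA. For unrestricted prices, the required number lies between $\Omega(\log n)$ and $O(\log^2n)$. We do not close this gap. The last row answers the second open question of Gawendowicz et al. [2026].

### 1.2 Related Work

Network creation games go back to Fabrikant et al. [2003], and temporal reachability to Kempe et al. [2002]. Bilò et al. [2023; 2024] combined them on host graphs with fixed labels.

The closest work is that of Gawendowicz et al. [2026], whose model we use. Two of our tools come from there. Lemma 2 is a weighted form of their argument that an agent can join another agent's reachability tree with one early edge. The network in Lemma 3 extends their equilibrium on five vertices. Bui-Xuan et al. [2026] study flexible labels with hop distances and uniform prices, where the clique on the first label is again an equilibrium.

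Changing prices to improve equilibria is a standard theme in selfish routing [Cole et al., 2006] and network cost sharing [Chen et al., 2010]. Like Cole et al., we count the charges as part of the social cost. Our prices depend neither on the buyer, nor on the endpoints, nor on what others buy.

## 2 Preliminaries

### 2.1 Temporal Graphs

A *temporal graph* is an undirected graph with one positive integer label on each edge. A *$t$-edge* is an edge with label $t$. A path is *strict* if its labels increase and *non-strict* if they never decrease. Paths are strict everywhere except in Section 3.1. A graph is *temporally connected* if every vertex reaches every other.

Fix a vertex $v$. For each vertex that $v$ reaches, keep the last edge of a path that arrives as early as possible. These edges form a *reachability tree* of $v$, which preserves all earliest arrival times.

A temporally connected graph on $n\ge4$ vertices has at least $2n-4$ edges. This is the gossip theorem [Baker and Shostak, 1972], applied to the edges in the order of their labels.

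### 2.2 Our Model

There are $n\ge4$ agents. A strategy $S_u$ is a set of *purchases* $(v,t)$, each creating the edge $\{u,v\}$ with label $t\ge 1$. An edge bought several times gets the smallest of its labels. Under a tariff $p$, the cost of $u$ is
$$c(u)=\sum_{(v,t)\in S_u}p(t)+K\cdot|\{x: u\text{ does not reach }x\}|,\qquad K\ge2 .$$

In a *Nash equilibrium* (NE), no agent can lower its cost by changing its strategy. The social cost is $\sum_uc(u)$. The PoA and the Price of Stability (PoS) are the social costs of the worst and the best NE, divided by the optimum.

The tariff $p\equiv1$ gives the uniform model of Gawendowicz et al. Tariffs with $p(1)<1+1/n$ are label cost functions in their sense. We consider non-increasing tariffs because nobody buys a label that costs more than an earlier one.

A direct edge is available at price $1<K$. Hence every NE is temporally connected, and we need only check deviations that reach everybody. In an NE no agent pays more than $n-1$, and every edge is bought once. We call its buyer the *owner* and its other endpoint the *head*. It is an *in-edge* of its head.

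A new purchase of $u$ may lower the label of an existing edge at $u$. This never harms $u$: cut any temporal walk from $u$ at its last visit to $u$, and only its first edge can have become earlier.

### 2.3 Basic Properties

**Lemma 1.** *If an NE contains a $t$-edge and $p(t+1)<p(t)$, then the head of this edge is incident to a $(t+1)$-edge.*

*Proof.* Otherwise the owner can raise the label to $t+1$, keep all its paths, and pay less. ∎

**Lemma 2.** *Consider an NE with smallest label $t_0\ge2$.*

*(a) Let $X$ be a set of edges owned by $u$ with total price greater than $p(t_0-1)$, and let $v\ne u$. Then for some vertex $x$, every path from $v$ to $x$ enters $u$ and leaves it along an edge of $X$.*

*(b) The social cost is at most $2(n-1)\,p(t_0-1)$.*

*Proof.* (a) Suppose not, and let $u$ replace $X$ by $(v,t_0-1)$. For each $x$, take a path from $v$ to $x$ that does not leave $u$ along $X$. If it avoids $u$, prepend the new edge. Otherwise use its part from $u$ on. Thus $u$ reaches everybody at a lower cost.

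(b) Fix $v$ and a reachability tree of $v$. The tree costs at most $(n-1)p(t_0-1)$. Agent $v$ owns no edge outside it. By (a), every other agent spends at most $p(t_0-1)$ outside it. ∎

**Lemma 3.** *For every tariff with unbounded labels, there is an NE with social cost $2n-4$. In particular, the optimum is $2n-4$.*

*Proof.* Name the agents $w,v_0,\dots,v_{n-2}$, and let them buy as follows.

- Agent $v_0$ buys $(w,1)$, and $w$ buys $(v_2,2)$.
- For $1\le i\le n-2$, agent $v_i$ buys $(v_{i-1},3-i)$.
- For $1\le i\le n-4$, agent $v_i$ also buys the *forward edge* $(v_{i+2},i+2)$.

Add a constant to all labels so that they are positive and have price $1$. We argue with the unshifted labels.

The four vertices $v_0,v_1,v_2,w$ reach each other by time $2$, and all others reach $v_2$ by time $0$. Forward edges then lead from $v_1$ and $v_2$ to all remaining vertices. So the graph is temporally connected. It remains to show that nobody can do with fewer purchases.

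Without their purchases, $v_0$ misses $w$ and $w$ misses $v_2$. Now let $i\ge1$. After deleting $v_i$, at most one edge joins the low part $\{w,v_0,\dots,v_{i-1}\}$ to the high part $\{v_{i+1},\dots\}$. It has label $i+1\ge2$ and ends in $v_{i+1}$.

A path crossing downwards misses $v_0$, whose edges have labels at most $2$. A path crossing upwards continues on forward edges only. These preserve the parity of the index, so it misses $v_{i+2}$. For the same two reasons, paths starting with an in-edge of $v_i$ miss both vertices. Hence $v_i$ needs one purchase for $v_0$, and another for $v_{i+2}$ if that vertex exists. ∎

## 3 Geometric Label Cost

### 3.1 Non-strict Paths

For non-strict paths, every affordable price can end up being paid on all edges.

**Proposition 4.** *For non-strict paths, let $P$ be the largest price of the tariff that is at most $n-1$. Then $P\le\mathrm{PoA}\le2P$.*

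*Proof.* The optimum is a tree with a single label of price $1$, and it costs $n-1$.

Take a star whose leaves buy their edges with a label $t$ of price $P$. A purchase with label at most $t$ costs at least $P$. A later purchase reaches only its endpoint, so a leaf would need $n-1$ of them. The star is therefore an NE.

Conversely, the smallest label $t_0$ of an NE has price at most $P$. The proof of Lemma 2 applies with $t_0$ in place of $t_0-1$. ∎

### 3.2 Strict Paths

Let
$$h=\lceil\log_2n\rceil,\qquad \ell=2h+5,\qquad L=6\ell+9 .$$
Call $p$ *gentle at $t$* if it is strictly decreasing on $[t,t+L]$ and $p(t)<2p(t+L)$.

**Lemma 5.** *If $t_0\ge 2$ and $p$ is gentle at $t_0-1$, then no NE has smallest label $t_0$.*

The proof considers the first time at which some agent owns two edges. Before that time, the number of agents needed grows exponentially with the label. After it, the network contains a long path along which a quantity with a small range must keep decreasing.

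*Proof.* Suppose such an NE exists. Lemma 1 applies to all labels below $t_0-1+L$. Lemma 2(a) applies to any two edges with the same owner and labels at most $t_0-1+L$.

**Claim 1.** *If the smallest label at a vertex $y$ is $m\ge t_0+2$, then $y$ is incident to at least two $m$-edges.*

Suppose $\{y,v\}$ is the only one. Every path from $y$ starts with this edge or with a label above $m$. Hence $v$ reaches everybody using labels at least $m$. The owner of a $t_0$-edge can now replace that edge by the cheaper purchase $(v,t_0+1)$, or drop it if the owner is $v$. This is a contradiction.

**Claim 2.** *Some agent owns two edges with labels at most $t^*=t_0+\ell$.*

Suppose not. Direct the edges with labels at most $t^*$ from owner to head. In the resulting digraph $D$, every out-degree is at most one.

Let $y$ own a $t$-edge with $t_0+3\le t\le t^*$, and let $m$ be the smallest label at $y$. All other edges of $D$ at $y$ are in-edges.

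- **Case $m<t$.** By repeated use of Lemma 1, $y$ has in-edges with all labels $m,\dots,t-1$. If $m=t-1$, Claim 1 gives two with that label. So $y$ has two in-edges with labels in $\{t-2,t-1\}$.
- **Case $m=t$.** By Claim 1, $y$ has an in-edge with label $t$. If $t<t^*$, Lemma 1 gives another with label $t+1$.

For a vertex $y$ on no directed cycle of $D$, let $N(y)$ count the vertices with a directed path to $y$ in $D$, including $y$ and ignoring labels. These vertices form a tree. If $y$ owns a $t$-edge of $D$, then
$$N(y)\ge2^{(t-t_0-2)/2}.$$
This is trivial for $t\le t_0+2$. Otherwise it follows by induction on $N(y)$, since $y$ has either one child owning a $t$-edge or two children owning edges with labels at least $t-2$.

By Lemma 1 there is a $(t^*-1)$-edge. In both cases above, its owner has two in-edges in $D$ with labels at least $t^*-3$. At most one of them comes from a vertex on a cycle. The owner $y$ of the other satisfies
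$$n-1\ge N(y)\ge2^{(\ell-5)/2}\ge n,$$
a contradiction. This proves Claim 2.

**The early edges.** Let $\theta\le t_0+\ell$ be the smallest label such that some agent $u$ owns two edges with labels at most $\theta$. Let $F$ be the set of edges with labels below $\theta$. Every agent owns at most one edge of $F$. By Lemma 2(a), every vertex reaches $u$ within $F$.

For $v\ne u$, let $\psi(v)$ be the largest first label of a path from $v$ to $u$ in $F$. Make the second vertex of such a path the parent of $v$, and put $\psi(u)=\theta$. Then $\psi$ strictly increases from child to parent, so we obtain a spanning tree $T\subseteq F$ rooted at $u$. The values of $\psi$ lie in $[t_0,\theta]$, so there are at most $\ell+1$ of them.

Since $n-1\le|F|\le n$, there are two possibilities.

- If $F=T$, call the one agent that owns no edge of $F$ *exceptional*.
- Otherwise $F$ has one edge outside $T$. Call its endpoints and their parents *exceptional*.

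There are at most four exceptional vertices, and every other vertex owns an edge of $T$.

**Claim 3.** *There are distinct vertices $u=y_0,y_1,\dots,y_M$, with $M=5\ell+9$, such that $y_i$ owns a $(\theta+i)$-edge to $y_{i+1}$ for all $i<M$.*

All these labels are at most $t_0+\ell+M-1=t_0-1+L$. Agent $u$ owns a $\theta$-edge, which defines $y_1$. Given $y_0,\dots,y_i$ with $1\le i<M$, Lemma 1 provides a $(\theta+i)$-edge $e$ at $y_i$.

Every vertex reaches each of $y_0,\dots,y_i$ before time $\theta+i$, by going to $u$ in $F$ and following the path. If the head of $e$ were one of these vertices, its owner could drop $e$. So the head is a new vertex $y_{i+1}$, and the owner is $y_i$.

**Claim 4.** *If $y_i$ and $y_{i+1}$ are not exceptional, then $\psi(y_{i+1})<\psi(y_i)$.*

Write $y=y_i$ and $z=y_{i+1}$. Agent $y$ owns $\{y,z\}$ and an edge $e\in T$, whose label is at most $\psi(y)$. Apply Lemma 2(a) to these two edges with $v=z$. A path starting in $z$ cannot leave $y$ towards $z$, so some path from $z$ leaves $y$ along $e$. Thus $z$ reaches $y$ within $F$ using labels below $\psi(y)$. This path has at least two edges, because $\{y,z\}\notin F$.

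Since $z$ is not exceptional, the first edge lies in $T$. Suppose it leads to a child of $z$. That child is incident to no edge of $F\setminus T$, and its other edges in $T$ have smaller labels. The path could not continue. So the first edge leads to the parent of $z$, and $\psi(z)<\psi(y)$.

**Conclusion.** Deleting the exceptional vertices from $y_0,\dots,y_M$ leaves at least $5\ell+6$ vertices in at most five consecutive runs. One run has at least $\ell+2$ vertices, and $\psi$ strictly decreases along it. But $\psi$ takes at most $\ell+1$ values. ∎

We now choose a tariff that starts above what anybody will pay and stays gentle until it has almost reached $1$. With $R=(2h+1)L+1=O(\log^2n)$, let
$$p^*(t)=\max\Big\{1,\ (3/2)^{(R-L-t)/L}\Big\}+\frac{\max\{0,R-t\}}{nR}.$$

**Theorem 6.** *Let $n\ge 4$ and let paths be strict.*

*(a) The tariff $p^*$ has $R$ levels. With unbounded labels, it has $\mathrm{PoS}=1$ and $\mathrm{PoA}\le\frac n{n-2}$.*

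*(b) Suppose only the labels $1,\dots,R+h+2$ are available. Price each label $t\le R$ at $3p^*(t)$ and the others at $1$. Then an NE exists and $\mathrm{PoA}\le\frac{3n}{n-2}$.*

*Proof.* (a) The tariff strictly decreases on $[1,R]$ and equals $1$ from $R$ on. Moreover,
$$p^*(t)\le\tfrac32\,p^*(t+L)+\tfrac1n<2p^*(t+L).$$
So $p^*$ is gentle at every $t\le R-L$.

Let $t_0$ be the smallest label of an NE. Since $p^*(1)\ge(3/2)^{2h}\ge n$, we have $t_0\ge2$. Lemma 5 gives $t_0-1>R-L$, and hence $p^*(t_0-1)\le1+1/n$. By Lemma 2(b), the social cost is at most $2(n-1)(1+1/n)\le2n$. Lemma 3 completes the proof.

(b) The same argument bounds the social cost of every NE by $6n$, and the optimum is at least $2n-4$. Existence is shown in Corollary 10. ∎

Consecutive prices of $p^*$ differ by a factor below $2$. By Proposition 4, its PoA for non-strict paths is therefore $\Theta(n)$.

## 4 Small Label Cost

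In the original model, a label costs less than $1/n$ times the price of an edge. The first label is then always affordable. A long decline still keeps it out of every equilibrium.

**Theorem 7.** *Let $0<\varepsilon<1/n$, and let $p$ decrease strictly from $p(1)=1+\varepsilon$ to $p(2n+1)=1$. For strict paths and unbounded labels, $\mathrm{PoS}=1$ and $\mathrm{PoA}\le\frac n{n-2}$.*

*Proof.* By Lemmas 2(b) and 3, it suffices to show that no NE has a $1$-edge.

Suppose $e_1$ is one, with head $v$. Lemma 1 gives edges $e_2,\dots,e_{2n+1}$, where $e_t$ has label $t$ and is incident to the head of $e_{t-1}$. By induction, for $t\ge2$ the vertex $v$ reaches both endpoints of $e_t$ by time $t$ without using label $1$.

Let $T$ be a reachability tree of $v$ in the graph without its $1$-edges. At least $n+1$ of the edges $e_2,\dots,e_{2n+1}$ lie outside $T$, so some agent $u$ owns two of them. Let $u$ drop both and, if $u\ne v$, buy $(v,1)$. This is cheaper.

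Through $T$, agent $u$ reaches the head of each dropped edge no later than that edge's label. It can then continue as before, so it still reaches everybody. This is a contradiction. ∎

## 5 Lower Bounds for Every Tariff

Fix a tariff with levels $P_1>\dots>P_R=1$, and let $t_i$ be the smallest label of price $P_i$. Put $P_0=\infty$. For $i>R$, put $t_i=t_R+i-R$ and $P_i=1$. A purchase that can be followed by a $t_{i+1}$-edge then costs at least $P_i$.

A set of purchases *covers* a temporal tree if an outside buyer reaches all its vertices through these purchases and the edges of the tree. We define recursively: an *$i$-tree* is a rooted temporal tree such that

1. each edge at the root has a label $t_m$ with $m>i$ and leads to an $m$-tree, and
2. every cover costs at least $P_i$.

For $i\ge R$, the second condition always holds.

**Lemma 8.** *For every $i\ge 1$ and every integer $N\ge RP_i$, there is an $i$-tree with $N$ vertices in which the child edges of each vertex have total price at most $P_i$.*

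*Proof.* We first build a tree with at most $RP_i$ vertices. For $i\ge R$, take one vertex. For $i<R$, start with a root and a budget of $P_i$. While the budget is at least $1$, take the smallest $m>i$ whose price $P_m$ fits the budget, attach an $m$-tree by a $t_m$-edge, and subtract $P_m$. By induction, the tree has at most $1+(R-i)P_i\le(R-i+1)P_i$ vertices.

Consider a cover, and fix a path to each vertex.

*Case 1: no path uses an edge at the root.* Then the root and each subtree need their own purchases. The leftover budget is below $1$, so these cost at least $P_i$.

*Case 2: the smallest label of a used root edge is $t_m$.* The subtrees attached with smaller labels need their own purchases, which cost at least the budget spent on them. The path using the $t_m$-edge starts with a further purchase, of price at least $P_{m-1}$. By the greedy rule, this is at least the budget that remained after those subtrees. The total is again at least $P_i$.

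To obtain exactly $N$ vertices, extend one leaf to a path with increasing labels of price $1$. The argument above is unaffected. ∎

Fix $j\le R$ and $k\ge1$, and put $b=2\lfloor P_j/P_{j+1}\rfloor+1\ge3$. Then
$$\tfrac{b-1}2\,P_{j+1}\le P_j\le(b-1)P_{j+1}.\tag{1}$$

The network $G_{j,k}$ has $k$ *groups*. Each group consists of $b$ many $(j+1)$-trees, indexed by $\mathbb Z_b$. The purchases are as follows.

- Every tree edge is owned by the parent.
- Within a group, root $r$ buys $t_{j+1}$-edges to the roots $r+1,\dots,r+\frac{b-1}2$. Every non-root of tree $r$ buys a $t_j$-edge to root $r+1$.
- For groups $Q<Q'$, root $0$ of $Q$ and all non-roots of $Q$ buy $t_j$-edges to root $0$ of $Q'$. Each root $r\ne0$ of $Q'$ buys a $t_j$-edge to root $r$ of $Q$. All non-roots of $Q'$ buy $t_j$-edges to root $1$ of $Q$.

An agent that buys an edge into another group has no in-edge from that group.

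**Lemma 9.** *If no agent pays more than $P_{j-1}$ in $G_{j,k}$, then $G_{j,k}$ is an NE.*

*Proof.* Each root reaches its whole group using labels above $t_j$. For each group, every agent is a root of it or has a $t_j$-edge to one. So the network is temporally connected.

A purchase with a label below $t_j$ costs at least $P_{j-1}$, so an improving deviation of an agent $u$ contains none. After its first edge, a path from $u$ therefore uses only labels above $t_j$ and avoids $u$. It stays within one of the following parts. We show that in each part, $u$ must spend at least what it spends now.

*A subtree below a child of $u$.* Agent $u$ has no in-edge from it. By the definition of the trees, covering it costs at least the price of the present edge.

*Another group.* If $u$ currently pays nothing there, there is nothing to prove. Otherwise it pays $P_j$ and has no in-edge from the group. A purchase with a label below $t_{j+1}$ costs at least $P_j$. Without one, the $b$ trees must be covered separately, at a cost of at least $bP_{j+1}\ge P_j$.

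*The rest of its own group.* Again a purchase with a label below $t_{j+1}$ costs at least $P_j$, which by (1) is at least what $u$ pays there now. Suppose there is none. If $u$ is not a root, it must cover the other $b-1$ trees separately, at a cost of at least $(b-1)P_{j+1}\ge P_j$. If $u$ is root $r$, its in-edges do not lead into the trees $r+1,\dots,r+\frac{b-1}2$. Covering them costs at least $\frac{b-1}2P_{j+1}$, its present payment. ∎

**Corollary 10.** *The game of Theorem 6(b) has an NE.*

*Proof.* Let $j$ be the last level, so $P_j=1$, $P_{j-1}=3$ and $b=3$. Take $k=1$ and three binary trees of depth at most $h$ with $n$ vertices in total. Give the edges at depth $d$ the label $t_{j+1+d}$. Only the $h+2$ available labels of price $1$ are needed, and each agent pays at most $3$. Lemma 9 applies. ∎

**Theorem 11.** *Consider strict paths, unbounded labels and a tariff with $R$ levels.*

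*(a) If $p(1)\le\frac n{6R}$, then $\mathrm{PoA}\ge\frac n{48R}$.*

*(b) If $3R2^R\le n$, then $\mathrm{PoA}\ge\frac n{24R2^R}$.*

*Proof.* Put $B_j=2^{1-j}n/(6R)$, and let $j$ be the smallest index with $P_j\le B_j$. In case (a), $j=1$. In case (b), $j\le R$ because $B_R\ge1$. Let $k=\lfloor B_j/P_j\rfloor$, so that $B_j/2\le kP_j\le B_j$.

Since $bP_{j+1}\le3P_j$, we have $kb\cdot2RP_{j+1}\le n$. By Lemma 8, we can build $G_{j,k}$ on exactly $n$ vertices, with at least two vertices in every tree. Each agent pays at most
$$(k+1)P_j\le2B_j<P_{j-1},$$
so this is an NE by Lemma 9.

At least $n/2$ agents are non-roots, and each of them pays at least $kP_j\ge B_j/2$. The optimum is below $2n$. Hence $\mathrm{PoA}\ge B_j/8$, which gives both bounds. ∎

Thus a constant PoA requires $R\ge(1-o(1))\log_2n$ and $R\cdot p(1)=\Omega(n)$. In particular, the number of levels in Theorem 7 is optimal up to a constant factor.

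## 6 Monotone Label Cost

Under the label cost $f^\uparrow_{\mathbf s}$ of Gawendowicz et al. [2026], a purchased edge $e$ costs $1+a(e)/(n|E|)$. Here $E$ is the edge set of the network, and $a(e)$ counts the edges with a larger label than $e$. Their paper leaves the PoS for strict paths open.

**Theorem 12.** *For strict paths, positive labels, label cost $f^\uparrow_{\mathbf s}$ and $n\ge21$, we have $\mathrm{PoS}\le\frac{2n-1}{2n-4}$.*

*Proof.* Take $G_{1,1}$ for the uniform tariff, with the following three trees. Each root has one child, attached with label $3$. Each child has two children, attached with label $4$. The other $n-12$ vertices are attached with label $5$ to these six grandchildren, at least one to each. There are $2n-3$ edges, so the social cost is below $2n-1$.

Each agent $u$ owns one *main* edge outside the trees, and possibly some tree edges with a common larger label. Its label costs sum to less than $1$, so an improving deviation cannot use more purchases. By the proof of Lemma 9, it then has exactly one purchase in each child subtree and one replacing the main edge.

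A single purchase that covers a tree must precede all its edges. The main purchase of a non-root must be followed by an edge between roots, so it has label $1$ and ends in a root. Hence no label of $u$ increases, except possibly those of its $5$-edges.

The label cost of $u$ is $A/(n|E|)$, where $A$ counts the pairs $(e,e')$ with $e$ bought by $u$ and $e'$ later than $e$.

*Case 1: no new purchase duplicates an edge of another agent.* Then $|E|$ is unchanged. A counted pair can be lost only if it consists of the main edge and a tree edge of $u$ whose label was lowered. That tree edge now precedes an edge with its old label in another tree, which creates a new pair. So $A$ does not decrease.

*Case 2: some new purchase is a duplicate.* It must be the main purchase, and $|E|$ drops by one. If $u$ is a root, the duplicated edge had label at most $2$ and was in no counted pair, so again $A$ does not decrease. Otherwise $u$ is the child of a root, and $A$ drops by at most one. For this agent,
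$$A=n+2(n-12)\ge2n-3=|E|,$$
and therefore $\frac{A-1}{|E|-1}\ge\frac A{|E|}$.

No deviation is improving. Since the optimum is at least $2n-4$, the bound follows. ∎

## 7 Outlook and Open Questions

For strict paths, a price list that depends only on time and on $n$ can make all equilibria asymptotically optimal. Two quantitative questions remain. (i) Do $O(\log n)$ levels suffice for a constant PoA? (ii) Is the bound $R\cdot p(1)=\Omega(n)$ tight up to logarithmic factors for every highest price between $1$ and $n$?

Our upper bounds use that every agent may buy an edge to every other agent. It would be interesting to know what prices can achieve on incomplete host graphs, and whether they can also make best response dynamics converge.
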